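# Structure-agnostic Optimality at a Fixed Distribution: When Doubly Robust Learning Can and Cannot Be Improved

Claude

*Autonomous unpublished manuscript*

**Abstract.** Treatment effects are routinely estimated by inserting black-box estimates of the outcome regression and the propensity score into a doubly robust formula. If the black boxes have errors $n^{-a}$ and $n^{-b}$, the result has error $n^{-a-b}+n^{-1/2}$. Jin and Syrgkanis proved that this rate is structure-agnostic minimax optimal, using hard distributions that change with $n$. We determine the optimal rate when the distribution and the learning algorithms are fixed and only their learning curves are constrained. The answer involves a third exponent $c$, at which the covariate law can be learned. When $a+b<1/2$, the product rate is optimal if and only if $a\ge\min\{b,c\}$. Otherwise it can be improved polynomially by an estimator that uses the learners only as black boxes and knows none of the exponents. For example, with a known covariate law, $b>1/4$ gives root-$n$ estimation for every $a>0$, whereas $a>1/4$ does not. Our upper and lower bounds match for all exponents, including a logarithmic factor on the critical boundary.

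## 1 Introduction

The average treatment effect (ATE) and the average treatment effect on the treated (ATT) are the standard summaries of an observational study. A common way to estimate them is to fit two nuisance functions by machine learning and combine the fits in a doubly robust formula (Robins et al., 1994; Chernozhukov et al., 2018). The bias is then at most of the order of the product of the two nuisance errors, however the fits were produced.

Jin and Syrgkanis (2025a) showed that this product is unavoidable in the structure-agnostic framework of Balakrishnan et al. (2023). There the statistician receives two fitted functions, and an adversary chooses a nearby distribution separately for each sample size. Rate conditions on black boxes, however, are usually read as statements about one population: a given algorithm, trained on $N$ observations from it, has error $O_P(N^{-a})$. The existing lower bounds do not say whether the product rate is necessary under this reading. We show that the answer depends on which part of the distribution is learned most slowly.

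We observe i.i.d. copies of $(X,D,Y)\sim P$, with covariates $X\in[0,1]^K$, treatment $D\in\{0,1\}$ and outcome $Y\in[0,1]$. Write $g_0(d,x)=\mathbb E[Y\mid D=d,X=x]$ and $m_0(x)=P(D=1\mid X=x)$. Under conditional ignorability and overlap, the parameters of interest are
$$
\theta^{\rm WATE}=\mathbb E\big[w(X)\{g_0(1,X)-g_0(0,X)\}\big],\qquad
\theta^{\rm ATT}=\mathbb E[Y-g_0(0,X)\mid D=1],
$$
where $w$ is a known bounded weight. The ATE is the case $w\equiv1$.

Suppose that fixed algorithms learn $g_0$, $m_0$ and the covariate law $P_X$ at rates $N^{-a}$, $N^{-b}$ and $N^{-c}$. A known covariate law corresponds to $c=1/2$, and an unrestricted one to $c=0$. Put $r=\min\{b,c\}$. We prove that the best error rate attainable at every such distribution is
$$
\Psi_n=\begin{cases}
n^{-\min\{a+b,\,1/2\}}, & a\ge r,\\[2pt]
n^{-a-b\,(1-2a)/(1-2r)}, & a<r,\ \ b+r<1/2,\\[2pt]
n^{-1/2}\log n, & a<r,\ \ b+r=1/2,\\[2pt]
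n^{-1/2}, & a<r,\ \ b+r>1/2.
\end{cases}\tag{1}
$$
The first line shows that the product lower bound can hold at a single distribution, against estimators with unlimited access to the learners. The other lines show that a product rate slower than $n^{-1/2}$ can be improved whenever the outcome regression is strictly the slowest of the three to be learned.

The rate is not symmetric in the two nuisances. Take uniform covariates, as in Jin and Syrgkanis (2025a). For both $(a,b)=(0.3,0.1)$ and $(a,b)=(0.1,0.3)$, the doubly robust rate is $n^{-0.4}$. It is optimal in the first case, while root-$n$ estimation is possible in the second. If nothing is assumed about the covariate law, $n^{-0.4}$ is optimal in both.

Later work on the structure-agnostic framework covers general functionals (Jin and Syrgkanis, 2025b) and admissibility (Liu et al., 2026), still with neighborhoods chosen separately for each $n$. Improvements on the product rate are known under smoothness (Robins et al., 2008) and approximate sparsity (Bradic et al., 2019). Closest to our upper bound are Gu et al. (2026), Gu (2026) and Hu and Simchi-Levi (2026). They replace the fits by hypothesis classes with given approximation errors and local Rademacher complexities, and find sharp minimax rates below the product in the partial linear model. Gu (2026) also extends the estimator to the ATE. These results assume a complexity bound, and the sharp two-class rate is symmetric in the nuisances. We assume no class and no complexity bound.

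Lower bounds at a fixed distribution have a long history in nonparametrics (Birgé, 1986; Antos et al., 2000; Bousquet et al., 2021). For functionals, Ritov and Bickel (1990) and Robins and Ritov (1997) show that no rate can be guaranteed in unrestricted models. Those results do not relate the error of the functional to learning curves for the nuisances.

### 1.1 Technical contributions

For the lower bound we need one family of distributions that is hard at infinitely many sample sizes and is nevertheless learned on schedule by fixed algorithms. We hide a sequence of relevant features, each in a block of irrelevant ones. A feature confounds the treatment effect until there are enough data to find it, and a constant factor more data suffices for the outcome learner to find it. The hidden-index $\chi^2$ calculation is familiar from sparse regression (Cai and Guo, 2017). Letting the outcome perturbation depend on the propensity perturbation is the idea of Jin and Syrgkanis (2025a). We give it a product form in which infinitely many perturbations do not interfere.

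For the upper bound we use the learning curves at sizes $N$ much larger than $n$. We retrain the covariate and propensity learners on synthetic data drawn from their own previous fits, doubling the sample size each time. Such a chain need not approach the truth. We show, however, that with probability at least $\exp(-CN^{1-2r})$ it reaches the accuracy of a fit on $N$ real observations. Independent chains therefore give a list of controlled length that contains very accurate propensity scores. We never identify these entries. We choose weights that correct the bias for all entries at once.

That learnability bounds metric entropy is classical (Benedek and Itai, 1991; Yang and Barron, 1999). Our chains are a black-box form of this principle that needs a guarantee at only one distribution. Bootstrap chains at a fixed sample size are used for bias reduction by Koltchinskii and Zhilova (2021). Our weights adapt the cross-sample calibration of Gu (2026), which is related to Hirshberg and Wager (2021). We let the tolerance grow along the list and apply chaining (Dudley, 1967).

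The asymmetry in (1) comes from what each learner sees. The outcome learner sees $X$ and $D$, so it can be accurate for a complicated regression by borrowing features found there. The propensity learner can borrow only from $X$.

### 1.2 Notation

We write $\|f\|$ for the norm in $L^2(P_X)$, and KL, TV and $\chi^2$ for the usual divergences. Constants denoted $C$, and those implied by $\lesssim$ and $\gtrsim$, never depend on a sample size and may change from line to line. All learners and estimators are measurable and may use independent random seeds.

## 2 Structure-agnostic estimation at a fixed distribution

Fix a known constant $\eta\in(0,1/4]$.

**Assumption 1.** $Y\in[0,1]$ and $\eta\le m_0\le1-\eta$.

A *system of learners* $\mathcal A$ consists of three algorithms, defined for every sample size $N$:

- a covariate learner, which maps $(X_i)_{i\le N}$ to a distribution $\hat P_N$ from which one can sample;
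- a propensity learner, which maps $(X_i,D_i)_{i\le N}$ to a function $\hat m_N$ with values in $[\eta,1-\eta]$;
- an outcome learner, which maps $(X_i,D_i,Y_i)_{i\le N}$ to a function $\hat g_N$ with values in $[0,1]$.

Throughout, $a,b\in(0,1/2)$ and $c\in[0,1/2]$.

**Assumption 2.** When the learners are trained on $N$ i.i.d. draws from $P$ and $N\to\infty$,
$$
\max_d\|\hat g_N(d,\cdot)-g_0(d,\cdot)\|=O_P(N^{-a}),\quad
\|\hat m_N-m_0\|=O_P(N^{-b}),\quad
{\rm KL}(P_X\,\|\,\hat P_N)=O_P(N^{-2c}).
$$
When $c=0$, the third condition is dropped.

Let $\mathcal P_{\mathcal A}(a,b,c)$ be the set of distributions satisfying both assumptions. The constants in Assumption 2 are unknown and may depend on $P$. No accuracy is assumed on data from any other distribution. Below, $n$ counts all observations, including those used for training.

It is convenient to put
$$
r=\min\{b,c\},\qquad \kappa=\max\Big\{1,\frac{1-2a}{1-2r}\Big\},\qquad \rho=a+\kappa b .
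$$
Direct calculation gives
$$
\rho-\tfrac12=\kappa\,(b+r-\tfrac12)\qquad\text{if } a\le r. \tag{2}
$$
We call $(a,b,c)$ *critical* if $a<r$ and $b+r=1/2$. In all other cases, $\Psi_n=n^{-\min\{\rho,1/2\}}$.

## 3 Main results

We begin with the lower bound.

**Theorem 1.** *Let $\theta$ be the ATE or the ATT. For every $(a,b,c)$ there are a system of learners $\mathcal A$, a probability measure $\Pi$ on $\mathcal P_{\mathcal A}(a,b,c)$ and a constant $C$ with the following property. For every sequence of estimators $\hat\theta_n$, which may depend arbitrarily on $\mathcal A$ and $\Pi$, and for $\Pi$-almost every $P$,*
$$
\limsup_{n\to\infty}\ P^{\otimes n}\big(|\hat\theta_n-\theta(P)|\ge\Psi_n/C\big)\ \ge\ 1/4 .
$$
*In these distributions $Y$ is binary and $m_0,g_0\in[1/4,3/4]$. If $c\ge b$, the covariates are uniform. Assumption 2 holds uniformly over the family, with the errors of $\hat g_N$ and $\hat m_N$ measured in supremum norm.*

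**Remark 1.** Since the conclusion holds almost surely, one distribution defeats any given countable collection of estimators. The $\limsup$ cannot be replaced by $\liminf$: a data-free sequence that sweeps back and forth over $[-1,1]$ in steps of size $1/n$ comes within $1/n$ of every value infinitely often.

The matching upper bound holds for all learners.

**Theorem 2.** *Let $\theta$ be the WATE with a bounded weight, or the ATT. There is an estimator that accesses $\mathcal A$ through finitely many calls and does not use $(a,b,c)$, such that for every $\mathcal A$, every $(a,b,c)$ and every $P\in\mathcal P_{\mathcal A}(a,b,c)$,*
$$
|\hat\theta_n-\theta(P)|=O_P(\Psi_n).
$$
*If $\rho>1/2$, the estimator is asymptotically linear with the usual doubly robust influence function.*

**Remark 2.** The doubly robust estimator can have error of exact order $n^{-a-b}+n^{-1/2}$. For example, take $m_0=g_0=\hat g_N(1,\cdot)=1/2$, $\hat m_N=1/2+N^{-b}/4$ and $\hat g_N(0,\cdot)=1/2+N^{-a}/4$. Hence **doubly robust learning is rate-optimal at a fixed distribution if and only if $a\ge\min\{b,c\}$ or $a+b\ge1/2$.** Root-$n$ estimation can be guaranteed if and only if $a+b\ge1/2$ or $b+\min\{b,c\}>1/2$.

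**Remark 3.** The improvement is not a form of superefficiency. The proof of Theorem 2 is uniform over any set of distributions on which Assumption 2 holds uniformly. It is also consistent with Jin and Syrgkanis (2025a), whose constraint set records only the errors at the current sample size.

Our last result shows how far beyond the current sample size the learners must be run. For $\lambda\ge1$, call a procedure *$\lambda$-limited* if its only access to $\mathcal A$ is to run the learners on data sets with at most $n^\lambda$ rows. These data sets may be real or synthetic, chosen adaptively, and arbitrarily many.

**Theorem 3.** *Let $\theta$ be the ATE or the ATT, and put $\Psi_{n,\lambda}=\Psi_n+n^{-a-\lambda b}$. Some $\lambda$-limited procedure has error $O_P(\Psi_{n,\lambda})$ for every $\mathcal A$ and every $P\in\mathcal P_{\mathcal A}(a,b,c)$. Conversely, there is a constant $C$ such that every $\lambda$-limited procedure satisfies*
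$$
\limsup_{n\to\infty}\ P^{\otimes n}\big(|\hat\theta_n-\theta(P)|\ge\Psi_{n,\lambda}/C\big)\ge1/4
$$
*for some $\mathcal A$ and some $P\in\mathcal P_{\mathcal A}(a,b,c)$.*

The case $\lambda=1$ includes cross-fitting, subsampling, the ordinary bootstrap and refitting on pseudo-outcomes. Under Assumption 2 alone, none of these can guarantee more than the product rate.

## 4 Proof of Theorem 1

The case $\rho>1/2$ is a parametric bound, proved in Appendix B. Here we assume $\rho\le1/2$. We may also assume $c>0$, because replacing $c=0$ by $\min\{a,b\}$ strengthens Assumption 2 without changing $\Psi_n$.

### 4.1 Preliminaries

The following lemma turns a sequence of testing bounds into a bound at a fixed distribution. The use of a product prior and Fatou's lemma follows Antos et al. (2000).

**Lemma 4.** *Let $\vartheta_t=(\varepsilon_t,\mathbf k_t)$, $t\ge1$, be independent, each uniform on the product of $\{\pm1\}$ and a finite set. Suppose that $\theta(P_\vartheta)=\sum_t\varepsilon_t\Gamma_t$ for summable $\Gamma_t>0$, and let $n_t\to\infty$. Suppose that for every $t$ and all values of $(\vartheta_s)_{s\ne t}$, the two mixtures of $P_\vartheta^{\otimes\lfloor n_t\rfloor}$ over $\mathbf k_t$, with $\varepsilon_t=1$ and $\varepsilon_t=-1$, are within total variation $1/2$. Then for every sequence of estimators and almost every $\vartheta$,*
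$$
\limsup_{t\to\infty}\ P_\vartheta^{\otimes\lfloor n_t\rfloor}\big(|\hat\theta_{\lfloor n_t\rfloor}-\theta(P_\vartheta)|\ge\Gamma_t\big)\ge1/4 .
$$
*This remains true if $\hat\theta_{\lfloor n_t\rfloor}$ is also given $\vartheta_1,\dots,\vartheta_{t-1}$.*

*Proof.* Let $f_t(\vartheta)$ be the probability in the display. Given $(\vartheta_s)_{s\ne t}$, the parameter takes two values at distance $2\Gamma_t$, and no estimate is at distance less than $\Gamma_t$ from both. Hence
$$
\mathbb E[f_t\mid(\vartheta_s)_{s\ne t}]\ge(1-{\rm TV})/2\ge1/4 .
$$
In particular, $\mathbb E[f_t\mid\vartheta_1,\dots,\vartheta_s]\ge1/4$ for $t>s$. The reverse Fatou lemma gives $\mathbb E[\limsup_t f_t\mid\vartheta_1,\dots,\vartheta_s]\ge1/4$ for every $s$. Let $s\to\infty$ and apply martingale convergence. ∎

### 4.2 Partitioning the digits of the covariate

Recode the binary digits of the first covariate as signs. Under Lebesgue measure they are independent and uniform. For a large integer $\ell_0$, split them into consecutive blocks indexed by *levels* $\ell>\ell_0$. Level $\ell$ consists of
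$$
R_{\ell,1}(x),\dots,R_{\ell,M_\ell}(x),\qquad M_\ell=\lceil\exp(289\cdot2^\ell)\rceil .
$$
Collect the levels into groups $G_t=\{\ell_{t-1}+1,\dots,\ell_t\}$ for $t\ge1$. In the noncritical case take $\ell_t=\ell_{t-1}+1$, so that each group is a single level. In the critical case take $\ell_t=\lfloor\kappa\ell_{t-1}\rfloor$ and $\ell_0\ge2/(\kappa-1)$.

For $\ell\in G_t$, define two sample sizes and three amplitudes:
$$
T_\ell=2^{\ell/(1-2r)},\qquad n_t=T_{\ell_t}^{1/\kappa},
$$
$$
\alpha_\ell=n_t^{-a}\,2^{(\ell-\ell_t)/2},\qquad \beta_\ell=T_\ell^{-b},\qquad \gamma_\ell=T_\ell^{-c}\,\mathbf 1\{c<b\}.
$$
Level $\ell$ will become learnable from $(X,D)$ at sample sizes of order $T_\ell$, and from $(X,D,Y)$ at sizes of order $n_t$.

**Lemma 5.** *For all $t$ and $\ell\in G_t$:*

1. *$n_t\le T_\ell$ and $T_\ell\max\{\beta_\ell,\gamma_\ell\}^2=2^\ell$.*
2. *$n_t\alpha_\ell^2\le2^\ell$, with equality if $a\le r$.*
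3. *$\sum_{\ell\in G_t}\alpha_\ell\le4n_t^{-a}$ and $\sum_{\ell\in G_t}\alpha_\ell\beta_\ell\gtrsim\Psi_{\lfloor n_t\rfloor}$.*

*Proof.* Part 1 follows from $\ell_t\le\kappa\ell$ and $\max\{\beta_\ell,\gamma_\ell\}=T_\ell^{-r}$. Part 2 follows from $n_t^{1-2a}\le2^{\ell_t}$, which is an equality if $a\le r$. The first sum in part 3 is geometric.

In the noncritical case, the second sum equals $n_t^{-\rho}$. In the critical case, $\beta_\ell=2^{-\ell/2}$ and $\alpha_\ell=(2^\ell/n_t)^{1/2}$, so it equals $|G_t|\,n_t^{-1/2}$. Finally,
$$
|G_t|\ge(\kappa-1)\ell_{t-1}-1\ge\frac{\kappa-1}{2\kappa}\,\ell_t\gtrsim\log n_t . \qquad\blacksquare
$$

Both $T_\ell$ and $n_t$ grow at least geometrically. We may therefore fix $\ell_0$ so large that
$$
\sum_{\ell>\ell_0}(\alpha_\ell+\beta_\ell+\gamma_\ell)\le1/10. \tag{3}
$$

### 4.3 The family of hard distributions

Draw independent uniform indices $k_\ell\in\{1,\dots,M_\ell\}$ and signs $\varepsilon_t$, and write $\mathbf k_t=(k_\ell)_{\ell\in G_t}$. Put
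$$
\Delta_\ell(x)=R_{\ell,k_\ell}(x),\qquad \tau_\ell=\frac{\beta_\ell+\gamma_\ell}{1+\beta_\ell\gamma_\ell}.
$$
Let $P_\vartheta$ have a binary outcome, with covariate density $p$ and nuisance functions given by
$$
\begin{aligned}
p&=\prod_\ell(1+\gamma_\ell\Delta_\ell), & 1-m_0&=\frac12\prod_\ell(1+\beta_\ell\Delta_\ell),\\
g_0(1,\cdot)&=\frac12, & g_0(0,\cdot)&=\frac12+\sum_t\varepsilon_t\sum_{\ell\in G_t}\alpha_\ell(\Delta_\ell-\tau_\ell).
\end{aligned}\tag{4}
$$
Let $\Pi$ be the law of $P_\vartheta$. By (3), these products and sums converge uniformly, $\tau_\ell\le0.1$, and
$$
p\in[0.9,1.11],\qquad m_0\in[0.44,0.56],\qquad g_0\in[0.39,0.61]. \tag{5}
$$
The same bounds hold if any levels are omitted.

Under $P_\vartheta$ the digits are independent, $\Delta_\ell$ has mean $\gamma_\ell$, and all other digits are uniform. The identity
$$
(1+\gamma_\ell\Delta_\ell)(1+\beta_\ell\Delta_\ell)=(1+\beta_\ell\gamma_\ell)(1+\tau_\ell\Delta_\ell) \tag{6}
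$$
shows that the same is true given $D=0$, with $\tau_\ell$ in place of $\gamma_\ell$. It also shows that
$$
q:=P_\vartheta(D=0)=\frac12\prod_\ell(1+\beta_\ell\gamma_\ell)\ge\frac12
$$
does not depend on $\vartheta$. Each outcome perturbation is thus centered among the controls, but not in the population.

**Lemma 6.** *For the ATE and the ATT, $\theta(P_\vartheta)=\sum_t\varepsilon_t\Gamma_t$ with $\Gamma_t\gtrsim\Psi_{\lfloor n_t\rfloor}$.*

*Proof.* By (4), the ATE has this form with $\Gamma_t=\sum_{\ell\in G_t}\alpha_\ell(\tau_\ell-\gamma_\ell)$. Since
$$
\tau_\ell-\gamma_\ell=\frac{\beta_\ell(1-\gamma_\ell^2)}{1+\beta_\ell\gamma_\ell}\ge\frac{\beta_\ell}{2},
$$
Lemma 5 gives the bound. The average effect among the controls is zero, so the ATT is the ATE divided by $1-q$. ∎

**Lemma 7.** *The total variation condition of Lemma 4 holds.*

*Proof.* Fix $t$ and all parameters outside $G=G_t$, and put $n=\lfloor n_t\rfloor$. Let $\omega_\ell=\max\{\alpha_\ell,\beta_\ell,\gamma_\ell\}$. By Lemma 5, $n\omega_\ell^2\le2^\ell$ for $\ell\in G$.

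We take densities with respect to Lebesgue measure in $x$ and counting measure in $(d,y)$, which has total mass 4. One observation has density $F_{\varepsilon_t}((\Delta_\ell)_{\ell\in G},\zeta)$. Here $\zeta$ denotes the observation with the digit blocks in $G$ removed, and the function $F_{\varepsilon_t}$ does not depend on $\mathbf k_t$.

By (5), $F_{\varepsilon_t}\ge1/8$. Flipping the $\ell$th sign changes its three factors by at most $2.3\omega_\ell$, $1.2\omega_\ell$ and $2\omega_\ell$. It therefore changes $F_{\varepsilon_t}$ by at most $6\omega_\ell$.

Let $Z$ be uniform on $\{\pm1\}^G$ and put $\bar F(\zeta)=\mathbb E_Z F_{\varepsilon_t}(Z,\zeta)$. By (6), the part of $F_{\varepsilon_t}(Z,\zeta)$ that involves $\varepsilon_t$ is $\varepsilon_t$ times a function of $\zeta$ times
$$
\prod_{\ell\in G}(1+\tau_\ell Z_\ell)\ \sum_{\ell\in G}\alpha_\ell(Z_\ell-\tau_\ell).
$$
This has mean zero. So $\bar F$ is a probability density that is the same for both signs.

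Now fix the sign and write $F=F_{\varepsilon_t}$. Let $f_{\mathbf k}$ be the density under the index vector $\mathbf k$. If $\mathbf k$ and $\mathbf k'$ agree exactly on $S\subseteq G$, they select independent digits outside $S$. Therefore
$$
\int\frac{f_{\mathbf k}f_{\mathbf k'}}{\bar F}
=1+\int\frac{{\rm Var}\big(\mathbb E[F(Z,\zeta)\mid Z_S]\big)}{\bar F(\zeta)}\,d\zeta
\le1+288\sum_{\ell\in S}\omega_\ell^2 ,
$$
where the Efron–Stein inequality bounds the variance by $\frac14\sum_{\ell\in S}(6\omega_\ell)^2$.

For independent uniform $\mathbf k,\mathbf k'$, each $\ell$ lies in $S$ independently with probability $1/M_\ell$. It follows that
$$
1+\chi^2\big(\mathbb E_{\mathbf k}f_{\mathbf k}^{\otimes n}\,\big\|\,\bar F^{\otimes n}\big)
\le\prod_{\ell\in G}\Big(1+\frac{e^{288\,n\omega_\ell^2}}{M_\ell}\Big)
\le\exp\Big(\sum_{\ell\ge1}e^{-2^\ell}\Big)\le\frac54 .
$$
Since ${\rm TV}\le\frac12\sqrt{\chi^2}$, both mixtures are within $1/4$ of $\bar F^{\otimes n}$. ∎

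### 4.4 The learners

It remains to give fixed algorithms that satisfy Assumption 2 at every $P_\vartheta$. Given $N$ observations, let $S^X_{\ell k}$, $S^D_{\ell k}$ and $S^Y_{\ell k}$ be the sample means of
$$
R_{\ell,k}(X),\qquad (1-D)R_{\ell,k}(X),\qquad (1-D)(Y-\tfrac12)R_{\ell,k}(X).
$$
All three have expectation zero for $k\ne k_\ell$. For $k=k_\ell$ and $\ell\in G_t$, their expectations are
$$
\gamma_\ell,\qquad q\tau_\ell,\qquad q\varepsilon_t\alpha_\ell(1-\tau_\ell^2).
$$
The second is at least $T_\ell^{-r}/3$, and the third has absolute value at least $\alpha_\ell/3$.

To *decode* level $\ell$ from one of these statistics, choose the index $k$ with the largest absolute value and record the sign there. Suppose the nonzero expectation has magnitude at least $\sigma/3$. The index and sign are correct if all $M_\ell$ sample means deviate by less than $\sigma/6$. Put $B=144\cdot290$. By Hoeffding's inequality, the failure probability is at most
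$$
2M_\ell\,e^{-N\sigma^2/72}\le e^{-N\sigma^2/144}\qquad\text{whenever } N\sigma^2\ge B\,2^\ell. \tag{7}
$$
Each learner below decodes $O(\log N)$ levels. It returns the corresponding formula in (4), with the decoded values inserted and all other levels omitted.

**The propensity learner** decodes from $S^D$ all levels with $BT_\ell\le N$. By Lemma 5 and (7) with $\sigma=T_\ell^{-r}$, each fails with probability at most $\exp(-N^{1-2r}/144)$. If none fails, the supremum error is at most
$$
C\sum_{T_\ell>N/B}T_\ell^{-b}\lesssim N^{-b}.
$$

**The covariate learner** returns the uniform law if $c\ge b$. Otherwise $\gamma_\ell=T_\ell^{-r}$, and it decodes the same levels from $S^X$, with the same failure bound. Its output is a probability density bounded below by $0.9$. On success the supremum error is $\lesssim N^{-c}$, so ${\rm KL}\le\chi^2\lesssim N^{-2c}$.

**The outcome learner** decodes all levels in groups with $Bn_t\le N$. There are two cases.

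*Case 1: $a\le r$.* It decodes the index and the sign from $S^Y$. By Lemma 5, $N\alpha_\ell^2=N2^\ell/n_t\ge B2^\ell$. Also $2^\ell=T_\ell^{1-2r}\ge n_t^{1-2r}$, so $N\alpha_\ell^2\ge N^{1-2r}$. By (7), each level fails with probability at most $\exp(-N^{1-2r}/144)$.

*Case 2: $a>r$.* Here each group is a single level and $n_t=T_\ell$. The learner takes the index from $S^D$, and the sign from $S^Y$ at that index. The additional failure probability is at most $2\exp(-N^{1-2a}/72)$ per level. This learner uses variables selected in the treatment equation to fit the outcome, as in post-double-selection (Belloni et al., 2014).

In both cases, if no level fails, the supremum error is at most $C\sum_{n_t>N/B}n_t^{-a}\lesssim N^{-a}$.

The total failure probability tends to zero uniformly in $\vartheta$, so Assumption 2 holds uniformly. Theorem 1 now follows from Lemmas 4, 6 and 7. ∎

## 5 Proof of Theorem 2

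Fix an arm $d$ and, by scaling, a weight with $|w|\le1$. Write
$$
A=\mathbf 1\{D=d\},\qquad m(x)=P(A=1\mid X=x),\qquad g=g_0(d,\cdot),\qquad \psi_d=\mathbb E[w(X)g(X)].
$$
The WATE is $\psi_1-\psi_0$. The ATT is $(\mathbb EY-\psi_0)/\mathbb ED$ with $w\equiv1$. Using sample means for $\mathbb EY$ and $\mathbb ED$, it suffices to prove both claims for $\psi_d$. For $d=0$, a propensity fit $h$ enters the formulas below as $1-h$.

### 5.1 The estimator

In this section the sample has size $3n$, after discarding at most two observations. Split it into folds $I_0,I_1,I_2$ of size $n$, and let $\mathbb E_1,\mathbb E_2$ denote averages over $I_1,I_2$. Put $\|f\|_*^2=\mathbb E_1f^2+\mathbb E_2f^2$ and $N_j=2^jn$.

**Step 1: fit.** Train the learners on $I_0$ to obtain $\hat P,\hat m,\hat g$.

**Step 2: simulate.** Run $\lceil e^n\rceil$ independent chains, each with $n$ generations. Generation 0 is the pair of covariate and propensity fits from Step 1. To obtain generation $j$, draw $N_j$ synthetic pairs $(X,D)$ from generation $j-1$ and retrain the two learners on them. List the propensity fits by setting $h_1=\hat m$ and letting $h_{1+(t-1)n+j}$ be generation $j$ of chain $t$. If no covariate learner is supplied, the list consists of $h_1$ alone.

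**Step 3: balance.** Put
$$
W=\frac{w(X)A\,(Y-\hat g(X))}{\hat m(X)^2},\qquad s_l=\frac{7}{\eta^{2}}\sqrt{\frac{\log(nl)}{n}} .
$$
Choose $\phi=(\phi_i)_{i\in I_2}$ to minimize $\mathbb E_2\phi^2$ subject to
$$
\big|\mathbb E_1[W(h_l-h_k)]-\mathbb E_2[\phi\,(h_l-h_k)]\big|\le s_l\,\|h_l-h_k\|_*\qquad\text{for all }k<l. \tag{8}
$$
If (8) is infeasible, take $\phi=0$.

**Step 4: correct.** Return
$$
\hat\psi=\mathbb E_2\hat\varphi-\mathbb E_2[\phi\,(A-\hat m)],\qquad
\hat\varphi=w\hat g+\frac{wA(Y-\hat g)}{\hat m}.
$$

The final estimator averages $\hat\psi$ over the three cyclic rotations of the folds. We analyze one rotation. Let $\mathcal F$ be the $\sigma$-field generated by Steps 1 and 2, which is independent of $I_1$ and $I_2$.

### 5.2 The list contains accurate propensity scores

**Lemma 8.** *Suppose $a<r$, and let $J$ be the largest integer with $N_J\le n^\kappa$. For every $\delta\in(0,1/2)$ there is a constant $C$ such that, for all large $n$, the following holds with probability at least $1-2\delta$. There are $\mathcal F$-measurable positions $l_0=1,l_1,\dots,l_J$ in the list with*
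$$
\|h_{l_j}-m\|\le CN_j^{-b},\qquad \log(nl_j)\le CN_j^{1-2r}\qquad(0\le j\le J). \tag{9}
$$

*Proof.* Call a pair of fits $(Q,h)$ *$N$-accurate* if ${\rm KL}(P_X\|Q)\le C_0N^{-2c}$ and $\|h-m\|\le C_0N^{-b}$. Since $c\ge r>a>0$, Assumption 2 lets us choose $C_0$ so that, for all large $N$, training on $N$ real observations gives an $N$-accurate pair with probability at least $1-\delta$.

Suppose $(Q,h)$ is $N/2$-accurate, and let $\tilde P$ be the synthetic law of $(X,D)$ that it defines. By the chain rule,
$$
{\rm KL}(P_{X,D}\,\|\,\tilde P)\le{\rm KL}(P_X\|Q)+\frac{\|h-m\|^2}{\eta(1-\eta)}\le C_1N^{-2r}.
$$
Let $E$ be the set of data sets of size $N$, together with seeds, on which the learners return an $N$-accurate pair. Let $\pi\ge1/2$ and $\tilde\pi$ be its probabilities under real and synthetic sampling. The data-processing inequality gives
$$
C_1N^{1-2r}\ \ge\ \pi\log\frac{\pi}{\tilde\pi}+(1-\pi)\log\frac{1-\pi}{1-\tilde\pi}\ \ge\ \frac12\log\frac1{\tilde\pi}-\log2 .
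$$
Hence $\tilde\pi\ge\frac14\exp(-2C_1N^{1-2r})$.

Condition on an $n$-accurate generation 0, which occurs with probability at least $1-\delta$. By the Markov property, generation $j$ of a given chain is $N_j$-accurate with probability at least
$$
\prod_{i=1}^j\tfrac14\exp(-2C_1N_i^{1-2r})\ \ge\ \exp(-C_2N_j^{1-2r}).
$$
The last step sums a geometric series, using $r<1/2$.

Among the first $\lceil n\exp(C_2N_j^{1-2r})\rceil$ chains, one is therefore accurate at generation $j$, except with probability $e^{-n}$. For $j\le J$ we have $N_j^{1-2r}\le n^{1-2a}=o(n)$, and $J=O(\log n)$. So for large $n$, Step 2 runs all of these chains and generations. Let $l_j$ be the position of the first accurate fit of generation $j$. A union bound over $j\le J$, together with $\log n\lesssim N_j^{1-2r}$, gives (9). ∎

### 5.3 The balancing weights

Define
$$
v(x)=\mathbb E[W\mid X=x,\mathcal F]=\frac{w\,m\,(g-\hat g)}{\hat m^2}(x).
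$$
Then $|W|,|v|\le\eta^{-2}$ and $\mathbb E_2v^2=O_P(n^{-2a})$.

**Lemma 9.** *With probability at least $1-7n^{-3}$, we have $\mathbb E_2\phi^2\le\mathbb E_2v^2$ and*
$$
\big|\mathbb E_2[(\phi-v)(h_l-h_k)]\big|\le2s_l\,\|h_l-h_k\|_*\qquad\text{for all }k<l .
$$

*Proof.* Both claims follow if $(v(X_i))_{i\in I_2}$ satisfies (8). Condition on $\mathcal F$ and fix $f=h_l-h_k$. Pair the covariates of the two folds as $(X_i,X_i')$. Then
$$
\mathbb E_1[Wf]-\mathbb E_2[vf]=\frac1n\sum_i\{W_i-v(X_i)\}f(X_i)+\frac1n\sum_i\{(vf)(X_i)-(vf)(X_i')\}.
$$
Given the covariates, the first sum has independent centered terms with ranges of length at most $2\eta^{-2}|f(X_i)|$. Given the unordered pairs $\{X_i,X_i'\}$, the second is a Rademacher sum whose squared coefficients total at most $2\eta^{-4}n\|f\|_*^2$. The norm $\|f\|_*$ is fixed under both conditionings.

By Hoeffding's inequality, each of the two averages exceeds $s_l\|f\|_*/2$ in absolute value with probability at most
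$$
2\exp(-n\eta^4s_l^2/16)\le2(nl)^{-3}.
$$
Summing over $k<l$ gives at most $4n^{-3}\sum_l l^{-2}\le7n^{-3}$. ∎

### 5.4 Bounding the error

Let $u=m-\hat m$, and let $Pf$ denote the population mean of $f$ given $\mathcal F$. Since $P\hat\varphi-\psi_d=P[w(g-\hat g)u/\hat m]$, we have the identity
$$
\begin{aligned}
\hat\psi-\psi_d={}&(\mathbb E_2-P)\hat\varphi-(\mathbb E_2-P)[vu]-\mathbb E_2[\phi(A-m)]\\
&-P\Big[\frac{w(g-\hat g)u^2}{\hat m^2}\Big]-\mathbb E_2[(\phi-v)u].
\end{aligned}\tag{10}
$$
Let $\varphi$ be $\hat\varphi$ with the true nuisances inserted. The fits are bounded and consistent, so the first term is $(\mathbb E_2-P)\varphi+o_P(n^{-1/2})$. The second is $o_P(n^{-1/2})$ by Chebyshev's inequality.

The weights depend on $I_2$ only through its covariates. Given these covariates, $\mathcal F$ and $I_1$, the third term is centered with variance at most $\mathbb E_2\phi^2/n$. By Lemma 9 it is also $o_P(n^{-1/2})$.

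The fourth term is bounded in absolute value by
$$
\eta^{-2}\|u\|\min\{\|u\|,\|g-\hat g\|\}=O_P\big(n^{-b-\max\{a,b\}}\big). \tag{11}
$$
It remains to bound $\mathcal R=\mathbb E_2[(\phi-v)u]$.

*Case 1: $a\ge r$.* Lemma 9 and the Cauchy–Schwarz inequality give $\mathcal R=O_P(n^{-a-b})$. The term (11) obeys the same bound, and $a+b=\rho$.

*Case 2: $a<r$.* On the event of Lemma 8, write
$$
u=(m-h_{l_J})+\sum_{j=1}^J(h_{l_j}-h_{l_{j-1}}).
$$
On the event of Lemma 9, this gives
$$
|\mathcal R|\le2(\mathbb E_2v^2)^{1/2}\,\|m-h_{l_J}\|_*+2\sum_{j=1}^J s_{\max\{l_j,l_{j-1}\}}\,\|h_{l_j}-h_{l_{j-1}}\|_* .
$$
Every $\mathcal F$-measurable function $f$ satisfies $\mathbb E[\|f\|_*\mid\mathcal F]\le\sqrt2\,\|f\|$. Apply Markov's inequality to the first norm and to the whole sum, and use (9). Since $\delta$ is arbitrary,
$$
\mathcal R=O_P\Big(n^{-a}N_J^{-b}+n^{-1/2}\sum_{j=0}^JN_j^{1/2-r-b}\Big). \tag{12}
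$$
The first term is $O(n^{-\rho})$, because $N_J>n^\kappa/2$. The second term is a geometric sum. By (2), it is

- $O(n^{-1/2+\kappa(1/2-r-b)})=O(n^{-\rho})$ if $b+r<1/2$;
- $O(n^{-1/2}\log n)$ if $b+r=1/2$;
- $O(n^{-b-r})=o(n^{-1/2})$ if $b+r>1/2$.

The $j=0$ summand contributes $n^{-b-r}$, so (12) also covers (11).

In both cases the error is $O_P(\Psi_n)$. If $\rho>1/2$, all terms other than $(\mathbb E_2-P)\varphi$ are $o_P(n^{-1/2})$, and averaging the three rotations gives asymptotic linearity. ∎

## 6 Conclusion

We determined the optimal rate for treatment effect estimation at a fixed distribution when only the learning curves of black boxes are constrained. The product rate remains optimal unless the outcome regression is learned strictly more slowly than both the propensity score and the covariate law. In that case the other two learning curves limit the complexity of the propensity score, and black-box calls suffice to exploit the limit.

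Our estimator makes exponentially many calls, so it establishes a statistical limit and is not a practical method. Theorem 3 shows that synthetic data sets polynomially larger than the sample are necessary for a polynomial improvement. We do not know whether polynomially many calls suffice.

## References

Antos, A., Györfi, L. and Kohler, M. (2000). Lower bounds on the rate of convergence of nonparametric regression estimates. *J. Statist. Plann. Inference* 83.

Balakrishnan, S., Kennedy, E. H. and Wasserman, L. (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.

Belloni, A., Chernozhukov, V. and Hansen, C. (2014). Inference on treatment effects after selection among high-dimensional controls. *Rev. Econ. Stud.* 81.

Benedek, G. M. and Itai, A. (1991). Learnability with respect to fixed distributions. *Theoret. Comput. Sci.* 86.

Birgé, L. (1986). On estimating a density using Hellinger distance and some other strange facts. *Probab. Theory Related Fields* 71.

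Bousquet, O., Hanneke, S., Moran, S., van Handel, R. and Yehudayoff, A. (2021). A theory of universal learning. *STOC*.

Bradic, J., Chernozhukov, V., Newey, W. K. and Zhu, Y. (2019). Minimax semiparametric learning with approximate sparsity. arXiv:1912.12213.

Cai, T. T. and Guo, Z. (2017). Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. *Ann. Statist.* 45.

Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W. and Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. *Econom. J.* 21.

Dudley, R. M. (1967). The sizes of compact subsets of Hilbert space and continuity of Gaussian processes. *J. Funct. Anal.* 1.

Gu, Y. (2026). Optimal use of a black-box learner in semiparametric estimation. arXiv:2607.21541.

Gu, Y., Yin, Q., Cai, T. and Fan, J. (2026). Optimally taming biases in black-box models for efficient semiparametric estimation. arXiv:2606.06368.

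Hirshberg, D. A. and Wager, S. (2021). Augmented minimax linear estimation. *Ann. Statist.* 49.

Hu, H. and Simchi-Levi, D. (2026). Sharp structure-agnostic minimax risk for partial linear models. arXiv:2609.07997.

Jin, J. and Syrgkanis, V. (2025a). Structure-agnostic optimality of doubly robust learning for treatment effect estimation. *COLT*.

Jin, J. and Syrgkanis, V. (2025b). Sharp structure-agnostic lower bounds for general linear functional estimation. arXiv:2512.17341.

Koltchinskii, V. and Zhilova, M. (2021). Efficient estimation of smooth functionals in Gaussian shift models. *Ann. Inst. Henri Poincaré Probab. Stat.* 57.

Liu, L., Mukherjee, R. and Robins, J. M. (2026). On the asymptotic inadmissibility of double machine learning estimators under structure-agnostic models. arXiv:2606.22391.

Ritov, Y. and Bickel, P. J. (1990). Achieving information bounds in non and semiparametric models. *Ann. Statist.* 18.

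Robins, J. M., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections* 2.

Robins, J. M. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Stat. Med.* 16.

Robins, J. M., Rotnitzky, A. and Zhao, L. P. (1994). Estimation of regression coefficients when some regressors are not always observed. *J. Amer. Statist. Assoc.* 89.

Yang, Y. and Barron, A. (1999). Information-theoretic determination of minimax rates of convergence. *Ann. Statist.* 27.

## Appendix A. Proof of Theorem 3

**Upper bound.** In Step 2, omit the generations with $N_j>n^\lambda$ and fill their places in the list with $\hat m$. The procedure is then $\lambda$-limited. Case 1 of Section 5.4 is unchanged. In Case 2, Lemma 8 and (12) hold with $J$ the largest integer such that $N_J\le n^{\min\{\kappa,\lambda\}}$. The first term in (12) becomes $O(n^{-\rho}+n^{-a-\lambda b})$, and the sum can only decrease.

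**Lower bound.** If $\lambda\ge\kappa$ or $a+\lambda b\ge1/2$, then $\Psi_{n,\lambda}\lesssim\Psi_n$ and Theorem 1 applies.

Otherwise $\Psi_{n,\lambda}\lesssim n^{-a-\lambda b}$. Define $r'$ by $(1-2a)/(1-2r')=\lambda$, so that $a\le r'<r\le b$. Use the construction of Section 4 for the exponents $(a,b,r')$, which are noncritical, but set every $\gamma_\ell$ to zero. Then $X$ is uniform, each group is a single level, and $T_{\ell_t}=n_t^\lambda$. The proofs of Lemmas 6 and 7 still apply and give $\Gamma_t\gtrsim n_t^{-a-\lambda b}$.

Let the covariate learner return the uniform law. Take the outcome learner from Case 1 of Section 4.4, which does not depend on $\vartheta$. Let the propensity learner, on any input of size $N$, return the true propensity formula in (4) restricted to the levels with $T_\ell<N$. Its error is at most
$$
C\sum_{T_\ell\ge N}T_\ell^{-b}\lesssim N^{-b}.
$$
Calling this system $\mathcal A_\vartheta$, we have $P_\vartheta\in\mathcal P_{\mathcal A_\vartheta}(a,b,c)$.

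At sample size $\lfloor n_t\rfloor$, every permitted call has at most $T_{\ell_t}$ rows. The learners at those sizes depend on $\vartheta$ only through $\vartheta_1,\dots,\vartheta_{t-1}$. The last assertion of Lemma 4 therefore gives the bound for $(\mathcal A_\vartheta,P_\vartheta)$, for almost every $\vartheta$. ∎

## Appendix B. Proof of the $n^{-1/2}$ lower bound in Theorem 1

Suppose $\rho>1/2$, so that $\Psi_n=n^{-1/2}$. Let $X$ be uniform and $Y$ binary, with $m_0=g_0(1,\cdot)=1/2$ and
$$
g_0(0,\cdot)=\frac12-\sum_{t\ge1}\varepsilon_t\Gamma_t,\qquad \Gamma_t=2^{-t}/16 .
$$
The ATE and the ATT both equal $\sum_t\varepsilon_t\Gamma_t$. The learners return the known components and estimate $g_0(0,\cdot)$ by the mean outcome of the controls. The error is $O_P(N^{-1/2})$ uniformly, so Assumption 2 holds.

Take $n_t=4^t$. The KL divergence between the single-observation laws with $\varepsilon_t=1$ and $\varepsilon_t=-1$ is at most $3(2\Gamma_t)^2$. For $n_t$ observations it is at most $3/64$, so Pinsker's inequality bounds the total variation by $1/2$. Lemma 4 applies with trivial $\mathbf k_t$ and $\Gamma_t=n_t^{-1/2}/16$. ∎
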